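\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\coker}{\operatorname{coker}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\note}[1]{\marginpar{#1}}
\reversemarginpar

\title{An entropy barrier to dynamic universality for random matrices over finite local rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lvov showed that, under a mild condition on the entries, the cokernels of the corners of an i.i.d.\ matrix over a finite local ring $R$ are asymptotically a universal Markov chain, in total variation. We ask whether the cokernel can be replaced by the whole similarity class, the comparison chain being that of a matrix with uniform off-diagonal entries. We prove that it cannot if the entropy of an entry is less than $\frac12\log|R|$: the two processes are then mutually singular, and the characteristic polynomials already distinguish them. Over prime fields this bound is optimal up to an additive absolute constant. Indeed, convergence holds at an exponential rate whenever translation by $1$ moves the law of an entry by at most $c/\sqrt p$ in total variation. For entries uniform on an interval of length $L$ in $\F_p$, the transition occurs at $L\asymp\sqrt p$.
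\end{abstract}

\section{Introduction}

Let $R$ be a finite commutative local ring. Let $\xi$ be a probability measure on $R$; the same letter will denote a random element with this law. Let $\M$\note{$\M,\ \M_n$} be an infinite matrix with independent entries of law $\xi$, and let $\M_n$ be its top left $n\times n$ corner. If $\xi$ is uniform, the modules $\coker(\M_n)$ form a Markov chain \cite{LvovMarkov}. Starting from the estimates of \cite{LvovUniv}, Lvov proved that this chain is universal.

\begin{theorem*}[{\cite[Theorem 2]{LvovDyn}}]
Suppose that $\xi$ is not supported on a translate of a proper subring or of a proper ideal. Follow the sequence $(\coker \M_i)_{i\ge1}$ up to time $n$, and continue it by the Markov chain of the uniform case. The result is within $O(\theta^n)$ of the original sequence in total variation, for some $\theta<1$.
\end{theorem*}

The ergodic theorem of \cite{LvovDyn} is a consequence of this. Over $\F_p$, the hypothesis only says that $\xi$ is not constant. But the cokernel records only what happens at the eigenvalue $0$. This note examines how far the theorem extends when all eigenvalues are observed together.

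\paragraph{Similarity classes in the uniform case.}
Let $S_n$\note{$S_n,\ \chi_n$} be the isomorphism class of the $R[t]$-module $\coker(t-\M_n)$, or equivalently the similarity class of $\M_n$. It determines $\coker(\M_n)$ and the characteristic polynomial $\chi_n$. The traces of the corners reveal the diagonal entries of $\M$, so the question of universality concerns only the off-diagonal entries.

Accordingly, let $\Delta$\note{$\Delta$} be the Markov operator that sends the similarity class of an $n\times n$ matrix $A$ to that of
\begin{equation}\label{eq:border}
\begin{bmatrix}A&x\\ y^T&d\end{bmatrix},
\end{equation}
where $x,y$ are uniform in $R^n$, $d$ has law $\xi$, and the three are independent. Conjugation by $\operatorname{diag}(g,1)$ shows that $\Delta$ is well defined.

\begin{definition}
As in \cite{LvovDyn}, let $X_\infty=(S_1,S_2,\dots)$\note{$X_n,\ X_\infty$}, and let $X_n$ be the process that equals $X_\infty$ up to time $n$ and then evolves by $\Delta$.
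\end{definition}

Thus $X_n$ is the sequence of similarity classes of the corners after the off-diagonal entries outside $\M_n$ have been replaced by independent uniform ones. In particular, $X_0$ is the Markov chain attached to a matrix $\U$\note{$\U$} with uniform off-diagonal entries and the same diagonal as $\M$.

\subsection{Similarity classes for entries that are not uniform}

\paragraph{The main result: a barrier at half entropy.}
Write $H(\xi)=-\sum_x\xi(x)\log\xi(x)$.

\begin{theorem}\label{thm:lower}
If $H(\xi)<\frac12\log|R|$, then $d_{TV}(X_n,X_\infty)=1$ for every $n\geq 0$. This remains true if we retain only the characteristic polynomials and discard any finite number of them.
\end{theorem}

For example, $\xi$ uniform on $\{0,1\}\subset\F_p$ with $p\geq5$ satisfies the hypotheses of both Lvov's theorem and Theorem \ref{thm:lower}. The obstruction is a count: $\chi_1,\dots,\chi_N$ have about $N^2/2$ coefficients in total, whereas $\M_N$ has entropy $N^2H(\xi)$. Most of our work goes into showing that this count is attained.

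Over $\F_q$, fix a non-trivial additive character $\psi$, with $\psi(x)=e^{2\pi ix/p}$ if $q=p$. Put $\hat f(z)=\sum_xf(x)\psi(z\cdot x)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to counting measure.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c>0$ with the following property. Suppose that either
\begin{itemize}
\item[(a)] $R=\F_p$ with $p$ prime, and $d_{TV}(\xi,\xi+1)\le c/\sqrt p$; or
\item[(b)] $R=\F_q$, and $\|\hat\xi\|_1\|\hat\xi\|_2<\sqrt q$.
\end{itemize}
Then $d_{TV}(X_n,X_\infty)=O(\theta^n)$, where $\theta<1$ and the implied constant depend on $R$ and $\xi$.
\end{theorem}

\begin{corollary}\label{cor:interval}
There is an absolute constant $C_0$ such that the following holds for $\xi$ uniform on $\{1,\dots,L\}\subseteq\F_p$, with $L\le p$. If $L<\sqrt p$, then $d_{TV}(X_n,X_\infty)=1$ for all $n$. If $L\geq C_0\sqrt p$, then $d_{TV}(X_n,X_\infty)$ tends to $0$ exponentially fast.
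\end{corollary}

Hence, over prime fields, the bound $\frac12\log p$ in Theorem \ref{thm:lower} cannot be raised by more than an absolute constant.

\begin{remark}
We do not prove that $H(\xi)>\frac12\log q$ is sufficient for every $\xi$ on $\F_q$. Over $\F_2$, for instance, Theorem \ref{thm:lower} applies when $\min(\xi(0),\xi(1))\le0.11$, and Theorem \ref{thm:upper}(b) applies when $\frac13\le\xi(1)\le\frac23$. The range in between is left open.
\end{remark}

\begin{remark}
The map from a matrix to the characteristic polynomials of its corners is the Gelfand--Zeitlin map of Kostant and Wallach \cite{KW}. Universality for $\coker(t-\M_n)$ has been studied by Luh, Meehan and Nguyen \cite{LMN}, Cheong and Yu \cite{CY}, and Shen \cite{Shen1,Shen2}. Their results allow far more general entries, but they concern one corner at a time and a fixed set of irreducible polynomials. Theorem \ref{thm:upper} controls all irreducible polynomials, of every degree, in all large corners jointly.
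\end{remark}

\paragraph{The method.}
We average the border $(x,y)$ in \eqref{eq:border} over the units of $\F_q[A]$. This reduces Theorem \ref{thm:upper} to an estimate for the multiplicative energy of a box in an algebra of dimension $n$. Konyagin \cite{Kon} bounded such energies up to side length $\sqrt p$ by playing a lattice against its dual, and we borrow this idea; see \cite{BC,Chu} for products of fields. In those works the dimension is fixed and the constants depend on it. Here $p$ is fixed and $n\to\infty$, so we can afford to lose only $C^n$. We achieve this by replacing successive minima with theta functions, using a convexity inequality from \cite{ADRS,RS}. Zero divisors are handled in \S\ref{sec:cyclic}, using the randomness of $A$.

\section{Vectors are almost cyclic}\label{sec:cyclic}

In this section $\F=\F_q$, and $A$ is an $n\times n$ matrix over $\F$ with independent entries. We assume that each off-diagonal entry takes each value with probability at most $\alpha$, where $\alpha<q^{-1/2}$ is fixed. The same assumptions then hold for $A^T$. We fix $\epsilon>0$, and allow constants to depend on $q,\alpha,\epsilon$. An event is called \emph{likely} if it has probability $1-O(e^{-\gamma n})$ for some constant $\gamma>0$.

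We use two standard facts. The first is Odlyzko's observation \cite{Odl}: a row or column of $A$ lies in a given affine subspace of codimension $r$ with probability at most $\alpha^{r-1}$. Indeed, on such a subspace some $r$ coordinates are determined by the others, and at most one of them is diagonal.

The second is the divisor bound. If $\tau_n$\note{$\tau_n$} is the largest number of monic divisors of a non-zero polynomial of degree at most $n$, then $\tau_n=e^{o(n)}$. Indeed, for any $D$, the irreducibles of degree at least $D$ contribute a factor at most $e^{n/D}$, and each of the boundedly many others contributes at most $n+1$.

\begin{lemma}\label{lem:minpoly}
It is likely that the minimal polynomial of $A$ has degree at least $(1-\epsilon)n$.
\end{lemma}

\begin{proof}
Let $f_1,f_2,\dots$ be the invariant factors of $A$, with $f_{i+1}\mid f_i$. Suppose that $\deg f_1<(1-\epsilon)n$, and put $Q=f_2$ and $\mathcal O=\F[t]/Q$. Let $v_m=te_m-Ae_m$, and let
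\[
N_m=\mathcal O^n/\langle v_1,\dots,v_m\rangle,\qquad\text{so that}\qquad N_n\cong\mathcal O^2\oplus\bigoplus_{i\geq3}\F[t]/f_i .
\]
Write the annihilator of $v_m$ in $N_{m-1}$ as $Q/Q_m$, with $Q_m$ a monic divisor of $Q$, and put $k_m=\deg Q_m$. The characteristic polynomial of $t$ is multiplicative in exact sequences, so $\prod_mQ_m=f_2^2f_3f_4\cdots$. Therefore
\begin{equation}\label{eq:tuples}
Q\ \Big|\ \prod_mQ_m,\qquad \epsilon n\le\sum_mk_m\le n .
\end{equation}

Now fix $Q,Q_1,\dots,Q_n$, and bound the probability that this tuple arises. Suppose $k_m>0$. Given the first $m-1$ columns, the equation $(Q/Q_m)v_m=0$ in $N_{m-1}$ is an affine condition on column $m$. Its rank $\rho_m$ is that of the $\F$-linear map
\[
\F^n\to (Q/Q_m)N_{m-1},\qquad v\mapsto (Q/Q_m)v,
\]
and is determined by the first $m-1$ columns. If the tuple does arise, we have two lower bounds on $\rho_m$.
\begin{itemize}
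\item Since $\F^n$ surjects onto $N_n$, we have $\rho_m\geq\dim (Q/Q_m)N_n\geq2k_m$.
\item By the Smith normal form, $N_{m-1}$ has a summand $\mathcal O^{n-m+1}$. So the module $(Q/Q_m)N_{m-1}$ needs at least $n-m+1$ generators. It is generated by the image of $\F^n$, whence $\rho_m\geq n-m+1$.
\end{itemize}
Exposing the columns in order, we see that the tuple arises with probability at most
\[
\prod_{m:\,k_m>0}\alpha^{\max(2k_m,\,n-m+1)-1}.
\]

Choose $\beta\in(0,1)$ with $\lambda:=q\alpha^{2\beta}<1$, and use $\max(2k,j)\geq2\beta k+(1-\beta)j$. There are $q^k$ monic polynomials of degree $k$. By \eqref{eq:tuples}, there are at most $\tau_n$ choices of $Q$ once the $Q_m$ are given. The total probability is therefore at most
\[
\tau_n\,\lambda^{\epsilon n/2}\prod_{j\geq1}\Big(1+\alpha^{(1-\beta)j-1}\sum_{k\geq1}\lambda^{k/2}\Big).
\]
The infinite product converges, so this is exponentially small.
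\end{proof}

For $z\in\F^n$, let $m_z$ be the monic generator of the annihilator of $z$ under $A$. Put\note{$\kappa(z)$}
\[
\kappa(z)=n-\dim\F[A]z=n-\deg m_z .
\]

\begin{lemma}\label{lem:krylov}
There is a likely event $\mathcal G$ such that, uniformly in $z\neq0$ and $k\geq0$,
\[
\PP\big(\mathcal G\cap\{\kappa(z)=k\}\big)=O(e^{\epsilon n}\alpha^k).
\]
\end{lemma}

\begin{proof}
Choose $\delta>0$ with $\alpha^{-2\delta}<e^\epsilon$. Let $\kappa_j$ be the codimension of the span of the row vectors $e_j^TA^i$, $i\geq0$. Let $\mathcal G$ be the event that $\kappa_j\le2\delta n$ for all $j$.

We first check that $\mathcal G$ is likely. Let $B$ be $A$ with row and column $j$ removed, and let $y^T$ be row $j$ without its diagonal entry. The smallest $A$-invariant space of row vectors containing $e_j^T$ is the sum of $\F e_j^T$ and the span of the $y^TB^i$. Hence $\kappa_j=n-1-\dim\F[B^T]y$.

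By Lemma \ref{lem:minpoly}, it is likely that the minimal polynomial $m_B$ of $B$ has degree at least $(1-\delta)(n-1)$. If $f\mid m_B$ and $\deg f\le\deg m_B-\delta n$, then $f(B^T)$ has rank at least $\delta n$. Since $y$ is independent of $B$, the probability that some such $f(B^T)$ kills $y$ is at most $\tau_n\alpha^{\delta n-1}$. So $\kappa_j\le2\delta n$ is likely, and a union bound over $j$ shows that $\mathcal G$ is likely.

Now fix $z\neq0$, and choose $j$ with $z_j\neq0$. Condition on all columns of $A$ except the $j$-th. They determine the row vector $w(t)=e_j^T\adj(t-A)$. Writing $\chi_A$ for the characteristic polynomial, we have
\[
w(t)v=\chi_A(t)\sum_{i\geq0}e_j^TA^iv\;t^{-i-1}\qquad(v\in\F^n).
\]
So the image of $v\mapsto w(t)v$ has codimension $\kappa_j$ in the space of polynomials of degree less than $n$. In particular, $\kappa_j$ is determined by $w$. Also, $w(t)z$ is non-zero, since its coefficient of $t^{n-1}$ is $z_j$.

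Suppose that $\kappa(z)=k$. The vector $m_z(t)(t-A)^{-1}z$ has polynomial entries. Hence $Q=\chi_A/m_z$, which has degree $k$, divides $w(t)z$. This leaves at most $\tau_n$ possibilities for $Q$. Moreover, $Q$ divides
\[
\chi_A=w(t)(te_j-Ae_j).
\]
For a given $Q$, this is an affine condition of rank at least $k-\kappa_j$ on column $j$. Thus
\[
\PP(\kappa_j\le2\delta n,\ \kappa(z)=k)\le\tau_n\alpha^{k-2\delta n-1}=O(e^{\epsilon n}\alpha^k).\qedhere
\]
\end{proof}

Given $A$, we write $\E_a$ and $\PP_a$\note{$\E_a,\ \PP_a$} for expectation and probability with respect to a uniform element $a$ of the group $G=\F[A]^\times$. The next lemma says that, for upper bounds on first moments, $a$ is almost as good as a uniform invertible matrix.

\begin{lemma}\label{lem:first}
For every deterministic $\phi:\F^n\to[0,\infty)$, it is likely, with constants independent of $\phi$, that
\[
\E_a\sum_{z\neq0}\phi(z)\phi(az)\le e^{\epsilon n}q^{-n}\|\phi\|_1^2 .
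\]
The same holds with $a^T$ in place of $a$.
\end{lemma}

\begin{proof}
Let $\Phi_k$ be the sum of $\phi(z)$ over the non-zero $z$ with $\kappa(z)=k$. Apply Lemma \ref{lem:krylov} with $\epsilon/5$, and then Markov's inequality. It follows that, on a likely event,
\[
\Phi_k\le e^{2\epsilon n/5}\alpha^k\|\phi\|_1\qquad(0\le k\le n).
\]
If $\kappa(z)=k$, then $Gz$ is the set of generators of the module $\F[A]z\cong\F[t]/m_z$. Its size is
\[
q^{n-k}\prod_{P\mid m_z}(1-q^{-\deg P})\geq q^{n-k}/\tau_n,
\]
the product being over monic irreducible $P$. The vector $az$ is uniform on $Gz$, and $\kappa(az)=k$. So the left side of the lemma is at most
\[
\tau_n\sum_kq^{k-n}\Phi_k^2\le\tau_ne^{4\epsilon n/5}q^{-n}\|\phi\|_1^2\sum_{k\geq0}(q\alpha^2)^k .
\]
As $q\alpha^2<1$, this gives the claim for large $n$. For the last assertion, apply it to $A^T$.
\end{proof}

\section{Below half entropy, the process is singular}

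\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose $h$ and $\epsilon\in(0,1)$ with
\begin{equation}\label{eq:h}
H(\xi)<h<\tfrac12(1-\epsilon)(1-\epsilon^2)\log|R| .
\end{equation}
Let $\mathcal T_N$ be the set of $N\times N$ matrices $A$ with $\prod_{i\neq j}\xi(A_{ij})\geq e^{-hN^2}$. Then $|\mathcal T_N|\le|R|^Ne^{hN^2}$.

Call $(\chi_i)_{\epsilon N\le i\le N}$ the $N$-th \emph{window} of a matrix. Let $E_N$ be the set of $N$-th windows of the matrices in $\mathcal T_N$. Let $E$ be the event that the $N$-th window lies in $E_N$ for all large $N$. This event depends only on the characteristic polynomials, and it is unaffected by any finite number of them. By the strong law of large numbers, almost surely $\M_N\in\mathcal T_N$ for all large $N$. So $E$ has probability $1$ for $X_\infty$.

We now show that $E$ has probability $0$ for $\U$. Write $\U_{i+1}$ in the form \eqref{eq:border}, with $A=\U_i$. Call $i$ \emph{good} if the vectors $A^jx$, $j\geq0$, span a space of dimension $r\geq(1-\epsilon)i$ over the residue field $\F_q$. Apply Lemma \ref{lem:krylov} to the reduction of $A$, with $\alpha=1/q$ and with $\epsilon/2$ in place of $\epsilon$. Since $x$ is independent of $A$, and its reduction vanishes with probability $q^{-i}$, the index $i$ is good with probability $1-O(e^{-\gamma i})$.

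In $R((t^{-1}))$, we have
\[
\frac{\chi_{i+1}}{\chi_i}=t-d-\sum_{j\geq0}y^TA^jx\;t^{-j-1}.
\]
If $i$ is good, then $x,Ax,\dots,A^{r-1}x$ extend to a basis of $R^i$, by Nakayama's lemma. Conditionally on $A,x,d$, the tuple $(y^TA^jx)_{j<r}$ is then uniform on $R^r$. Hence $\chi_{i+1}$ takes any given value with conditional probability at most $|R|^{-(1-\epsilon)i}$.

Multiply these bounds over $\epsilon N\le i<N$, and sum over $E_N$. The $N$-th window of $\U$ lies in $E_N$ with probability at most
\[
O(e^{-\gamma\epsilon N})+e^{hN^2}|R|^{-(1-\epsilon)(1-\epsilon^2)N^2/2+O(N)}.
\]
This tends to $0$ by \eqref{eq:h}, so $E$ has probability $0$ for $X_0$. The matrix underlying $X_n$ differs in law from $\U$ in only finitely many entries, and these are uniform in $\U$. So the law of $X_n$ is absolutely continuous with respect to that of $X_0$, and $E$ has probability $0$ for $X_n$ as well.
\end{proof}

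\section{When the process is approximately a Markov chain}

From now on $R=\F=\F_q$. For a real function $f$ on $\F^n$ and $a\in GL_n(\F)$, put\note{$W_f$}
\begin{equation}\label{eq:W}
W_f(a)=q^n\sum_xf(x)f(ax)=\sum_z\hat f(z)\overline{\hat f(a^Tz)} .
\end{equation}

\begin{lemma}\label{lem:reduce}
Fix $A$, $d$ and $0<\eta\le1$. Suppose that a real function $f$ satisfies $\sum_x f(x)=1$ and
\[
\|\xi^{\otimes n}-f\|_1\le\eta,\qquad \E_a(W_f(a)-1)^2\le\eta^2,\qquad \E_a(W_f(a^T)-1)^2\le\eta^2 .
\]
Then the law of the similarity class of \eqref{eq:border} for $(x,y)\sim\xi^{\otimes 2n}$ is within $3\sqrt\eta$, in total variation, of its law for uniform $(x,y)$.
\end{lemma}

\begin{proof}
For $a\in G$, conjugation by $\operatorname{diag}(a,1)$ fixes $A$ and $d$, and sends $(x,y)$ to $(ax,(a^T)^{-1}y)$. So we may average the law of $(x,y)$ over $G$. Averaging contracts $\|\cdot\|_1$, and $\|\xi^{\otimes2n}-f\otimes f\|_1\le3\eta$. The average of $f\otimes f$ has density
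\[
F(x,y)=q^{2n}\,\E_af(a^{-1}x)f(a^Ty)
\]
with respect to the uniform measure. This density has mean $1$. Its mean square is
\[
\E_{a,b}\,W_f(a^{-1}b)\,W_f\big((a^{-1}b)^T\big)=\E_aW_f(a)W_f(a^T)\le(1+\eta)^2 .
\]
Hence the mean of $|F-1|$ is at most $\sqrt{3\eta}$. The distance in question is at most $\frac12(3\eta+\sqrt{3\eta})\le3\sqrt\eta$.
\end{proof}

\begin{prop}\label{prop:energy}
Assume (a) or (b) of Theorem \ref{thm:upper}, and let $A=\M_n$. There are $\theta<1$ and deterministic real functions $f$ on $\F^n$, with $\sum_x f(x)=1$ and $\|\xi^{\otimes n}-f\|_1=O(\theta^n)$, such that on a likely event
\[
\E_a(W_f(a)-1)^2=O(\theta^n).
\]
\end{prop}

\begin{proof}[Proof under (b)]
We have $\max\xi\le\|\hat\xi\|_1/q<q^{-1/2}$, since $\|\hat\xi\|_2\geq1$. So \S\ref{sec:cyclic} applies. Take $f=\xi^{\otimes n}$. By \eqref{eq:W} and the Cauchy--Schwarz inequality,
\[
|W_f(a)-1|\le\sum_{z\neq0}|\hat f(z)||\hat f(a^Tz)|\le\|\hat\xi\|_2^{2n}.
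\]
Apply Lemma \ref{lem:first} to the middle expression. On a likely event, we get
\[
\E_a(W_f(a)-1)^2\le\big(e^\epsilon\|\hat\xi\|_1^2\|\hat\xi\|_2^2/q\big)^n .
\]
It remains to take $\epsilon$ small.
\end{proof}

\subsection{The estimate at length $\sqrt p$}

We turn to (a). Let $K\geq4$ be a power of $2$; it will be chosen at the end as an absolute constant. Put $\nabla\xi(x)=\xi(x)-\xi(x-1)$, so that $\|\nabla\xi\|_1\le2c/\sqrt p$.

For $z\neq0$ we have $|\hat\xi(z)|\le\|\nabla\xi\|_1/|\psi(z)-1|$. So if $c$ is small enough in terms of $K$, then (a) implies (b) for each of the finitely many primes $p<4K^2$. We may therefore assume that $p\geq4K^2$, and also that $c\le1/(4K)$. Put\note{$L,\ s$}
\[
L=\lceil K\sqrt p\,\rceil\le p,\qquad s=\sqrt p/K\geq\max(2,p/L).
\]
Then
\begin{equation}\label{eq:smooth}
\|\nabla\xi\|_1\le\frac1L,\qquad\max\xi\le\frac1p+\frac1L\le\frac2L<p^{-1/2}.
\end{equation}
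In particular, \S\ref{sec:cyclic} applies.

For $r>0$ and $a\in GL_n(\F_p)$, define\note{$\phi_r,\ \Theta_r$}
\[
\phi_r(z)=\sum_{v\in\Z^n,\ v\equiv z\ (p)}e^{-\pi|v|^2/r^2},\qquad\Theta_r(a)=\sum_{z\in\F_p^n}\phi_r(z)\phi_r(az).
\]
Poisson summation gives
\begin{equation}\label{eq:poisson}
\hat\phi_r=r^n\phi_{p/r},\qquad\text{and hence, by \eqref{eq:W},}\qquad\frac{\Theta_r(a)}{r^n}=\frac{\Theta_{p/r}(a^T)}{(p/r)^n}.
\end{equation}
For $1\le r\le\sqrt p$, we have
\begin{equation}\label{eq:phibounds}
\|\phi_r\|_1\le(1+r)^n\le(2r)^n,\qquad\max\phi_r=\phi_r(0)\le\Big(\sum_{k\in\Z}e^{-\pi pk^2}\Big)^n\le1.01^n .
\end{equation}
The maximum is attained at $0$ because $\hat\phi_r\geq0$.

\begin{lemma}\label{lem:f}
There are an absolute constant $C\geq1$ and a real function $f$ on $\F_p^n$ with $\sum_xf(x)=1$, such that
\[
\|\xi^{\otimes n}-f\|_1\le(2/3)^n,\qquad\|\hat f\|_1\le(Cs)^n,\qquad|W_f(a)|\le C^n\Theta_s(a^T)
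\]
for every $a\in GL_n(\F_p)$.
\end{lemma}

\begin{proof}
For $j\geq0$, let $u_j$ be the uniform measure on $\{0,\dots,\lceil2^{-j}L\rceil-1\}$, and let $u_{-1}=0$. Put $\xi_j=\xi*(u_j-u_{j-1})$. Then $\xi=\sum_{j\geq0}\xi_j$ is a finite sum, $\xi_0$ has total mass $1$, and the other $\xi_j$ have total mass $0$.

By \eqref{eq:smooth}, we have $\|\xi*u_j-\xi\|_1\le2^{-j}$. By Cauchy--Schwarz and Parseval, $\|\hat\xi\hat u_j\|_1\le p\|\xi\|_2\|u_j\|_2\le2^{(j+1)/2}p/L$. Hence
\[
\|\xi_j\|_1\le3\cdot2^{-j},\qquad\|\hat\xi_j\|_1\le3\cdot2^{j/2}s .
\]
Define
\[
f=\sum_{j_1+\dots+j_n\le8n}\xi_{j_1}\otimes\dots\otimes\xi_{j_n}.
\]
This has total mass $1$, and
\[
\|\xi^{\otimes n}-f\|_1\le2^{-4n}\Big(3\sum_{j\geq0}2^{-j/2}\Big)^n\le(2/3)^n .
\]
The sum defining $f$ has at most $2^{9n}$ terms, so $\|\hat f\|_1\le(3\cdot2^{13}s)^n$.

For the last bound, note that $|\xi_j|\le\xi*(u_j+u_{j-1})$. So $|f|$ is bounded pointwise by the convolution of $\xi^{\otimes n}$ with a positive measure of mass at most $2^{10n}$. For $0\le k<L$, we have
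\[
\xi(x)\le\xi(x-k)+\sum_{i=0}^{L-1}|\nabla\xi(x-i)| .
\]
Averaging over $k$ gives $\xi\le(\xi+L|\nabla\xi|)*u_0$, and the first factor has mass at most $2$. Also $u_0^{\otimes n}\le(e^\pi/L)^n\phi_L$. Altogether,
\[
|f|\le g:=L^{-n}\phi_L*\nu,
\]
where $\nu$ is a positive measure of mass at most $C_1^n$, and $C_1=2^{11}e^\pi$. By \eqref{eq:poisson}, $|\hat g|\le C_1^n\phi_{p/L}\le C_1^n\phi_s$. Now \eqref{eq:W} yields $|W_f(a)|\le W_g(a)\le C_1^{2n}\Theta_s(a^T)$.
\end{proof}

The next lemma shows that a large value of $\Theta_s$ is already visible at smaller scales, either for $a$ or for its transpose.

\begin{lemma}\label{lem:convex}
Let $r=2^{-k/2}s$, where $k\geq0$ is an integer. For every $a\in GL_n(\F_p)$,
\[
\Theta_s(a)\le(s/r)^n\max\big(\Theta_r(a),\Theta_r(a^T)\big).
\]
\end{lemma}

\begin{proof}
For $B\subset\mathbb R^{2n}$, write $\rho_\sigma(B)=\sum_{v\in B}e^{-\pi|v|^2/\sigma^2}$. Then $\Theta_\sigma(a)=\rho_\sigma(\Lambda)$ for the lattice
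\[
\Lambda=\{(v,v')\in\Z^{2n}:v'\equiv av\ (p)\}.
\]
We recall an argument of \cite{ADRS,RS}. The map $(v,w)\mapsto(v+w,v-w)$ is a bijection from $\Lambda^2$ onto the pairs in $\Lambda^2$ that are congruent modulo $2\Lambda$. It doubles $|v|^2+|w|^2$. By Poisson summation, no coset of a lattice has larger Gaussian mass than the lattice itself. Hence
\[
\rho_\sigma(\Lambda)^2=\sum_{B\in\Lambda/2\Lambda}\rho_{\sqrt2\sigma}(B)^2\le\rho_{\sqrt2\sigma}(2\Lambda)\,\rho_{\sqrt2\sigma}(\Lambda)=\rho_{\sigma/\sqrt2}(\Lambda)\,\rho_{\sqrt2\sigma}(\Lambda).
\]
So $\log(\Theta_\sigma(a)/\sigma^n)$ is a convex function of $\log\sigma$ on the grid $\sigma\in2^{\Z/2}\sqrt p$. The three points $r\le s\le p/r$ lie on this grid. The value at $s$ is therefore at most the larger of the values at $r$ and $p/r$. By \eqref{eq:poisson}, the value at $p/r$ is $\log(\Theta_r(a^T)/r^n)$.
\end{proof}

\begin{lemma}\label{lem:tail}
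On a likely event,
\[
\E_a\big[\Theta_s(a^T)^2\,\mathbf 1_{\Theta_s(a^T)\geq2^n}\big]=O\big((125/K^2)^n\big),
\]
where the implied constant depends only on $p$.
\end{lemma}

\begin{proof}
Since $A^T$ has the same law as $A$, we may prove this with $a$ in place of $a^T$. Assume $n\geq2$, and let $r$ range over the finitely many numbers $2^{-k/2}s$ in $[1,s]$.

By \eqref{eq:phibounds}, the term $z=0$ of $\Theta_r$ is at most $1.01^{2n}\le2^n-1$. Apply Lemma \ref{lem:first} to $\phi_r$, with $e^\epsilon=5/4$, and then use Markov's inequality. On a likely event, for every $r$, both $\PP_a(\Theta_r(a)\geq2^n)$ and $\PP_a(\Theta_r(a^T)\geq2^n)$ are at most $(5r^2/p)^n$. By Lemma \ref{lem:convex},
\begin{equation}\label{eq:tail}
\PP_a\big(\Theta_s(a)\geq(2s/r)^n\big)\le2(5r^2/p)^n .
\end{equation}

If $\Theta_s(a)\geq2^n$, take the smallest $r$ in our range with $\Theta_s(a)\geq(2s/r)^n$. We claim that $\Theta_s(a)\le(5s/r)^n$. If $r\geq\sqrt2$, this follows from the minimality of $r$. If $r<\sqrt2$, it follows from the bound $\Theta_s(a)\le(3s)^n$, which is a consequence of \eqref{eq:phibounds}. By \eqref{eq:tail}, each $r$ thus contributes at most
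\[
2(5s/r)^{2n}(5r^2/p)^n=2(125/K^2)^n
\]
to the expectation.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:energy} under (a)]
Take $f$ from Lemma \ref{lem:f}. By \eqref{eq:W} and Lemma \ref{lem:first}, with $e^\epsilon=2$, it is likely that
\[
\E_a|W_f(a)-1|\le2^np^{-n}\|\hat f\|_1^2\le(2C^2/K^2)^n .
\]
If $\Theta_s(a^T)<2^n$, then $|W_f(a)-1|\le2(2C)^n$. Otherwise, $|W_f(a)-1|\le2C^n\Theta_s(a^T)$. Together with Lemma \ref{lem:tail}, this gives, on a likely event,
\[
\E_a(W_f(a)-1)^2\le2(4C^3/K^2)^n+O\big((125C^2/K^2)^n\big).
\]
The constant $C$ does not depend on $K$. We now fix $K$ so large that both bases are less than $1$, and then fix $c$ as required above.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Apply Proposition \ref{prop:energy} to $\M_n$ and to $\M_n^T$, and then apply Lemma \ref{lem:reduce}. After increasing $\theta<1$, we find that outside an event of probability $O(\theta^n)$, the conditional law of $S_{n+1}$ given $\M_n$ is within $O(\theta^n)$ of $\Delta S_n$.

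The processes $X_n$ and $X_{n+1}$ agree up to time $n$, and both evolve by $\Delta$ from time $n+1$ onward. So $d_{TV}(X_n,X_{n+1})=O(\theta^n)$. We conclude as in \cite{LvovDyn}. Summing gives $d_{TV}(X_n,X_N)=O(\theta^n)$, uniformly in $N\geq n$. The first $N$ coordinates of $X_N$ and $X_\infty$ have the same law, and the total variation distance is the supremum of its values over finite sets of coordinates. Hence $d_{TV}(X_n,X_\infty)=O(\theta^n)$.
\end{proof}

\subsection{Corollaries}

\begin{proof}[Proof of Corollary \ref{cor:interval}]
Here $H(\xi)=\log L$ and $d_{TV}(\xi,\xi+1)\le1/L$. Apply Theorem \ref{thm:lower} and Theorem \ref{thm:upper}(a), with $C_0=1/c$.
\end{proof}

In \cite{LvovDyn}, convergence in total variation is used to transfer an almost sure statement from the Markov chain to the i.i.d.\ matrix. The same conclusion can be drawn here.

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:upper}, every almost sure property of the Markov chain $X_0$ is also an almost sure property of $(S_1,S_2,\dots)$. Under the hypothesis of Theorem \ref{thm:lower}, some almost sure tail property of the characteristic polynomials of $X_0$ fails almost surely for those of $\M$.
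\end{corollary}

\begin{proof}
An event that is null for $X_0$ is null for every $X_n$, by absolute continuity. Under Theorem \ref{thm:upper}, its probability for $X_\infty$ is therefore $O(\theta^n)$ for every $n$, and so is zero. For the second assertion, take the complement of the event $E$ in the proof of Theorem \ref{thm:lower}.
\end{proof}

\begin{remark}
The law of the diagonal plays no role in the proofs. Both theorems hold for any independent diagonal entries, independent of the rest of the matrix, provided that $\Delta$ uses the same laws. If the diagonal is uniform, then $X_0$ is the corners process of a uniformly random matrix.
\end{remark}

\end{document}
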